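# Finding the Constraints That Independencies Miss in Overlapping Variable Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for integrating overlapping datasets typically reduce each dataset to its conditional independencies. When some variables are missing, however, a Bayesian network can constrain the others in further ways, through Verma equalities and through inequalities. In this paper, we determine which networks impose no such constraints on *any* subset of their variables, or on any subset that contains a given set of shared variables. We show that some subset obeys a Verma equality exactly when the graph contains what we call a Verma path. Some subset obeys a further constraint of any kind exactly when the graph contains a Bell trek or an instrumental trek. The networks without these two treks form the largest class of discrete Bayesian network models that is closed under marginalization. A complexity analysis shows that this class can be recognized in polynomial time, whereas deciding whether some subset obeys a Verma equality is NP-complete.

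## 1 The "Lost Information" Problem

Large causal systems are seldom measured all at once. More often, several studies record different subsets of the variables, with a few variables common to all of them. Danks [4] proposed learning a pattern (an equivalence class of graphs) for each subset and then integrating the patterns. Later algorithms, such as ION [22], follow the same plan while allowing for hidden common causes. Under this plan, each dataset contributes its conditional independencies and nothing else.

That restriction can lose information. For example, suppose the generating structure is

$$Training \to Skill \to Job \to Income, \qquad Skill \leftarrow Aptitude \to Income,$$

and one dataset omits *Aptitude*. No conditioning set in that dataset separates *Training* from *Income*, so independence tests leave an edge between them. Yet the absence of the edge is testable, because

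$$\sum_{Skill} P(Skill \mid Training)\,P(Income \mid Training, Skill, Job)$$

does not depend on *Training* [18,23]. Equalities of this sort are called Verma constraints. Missing variables can also produce inequalities, such as Bell's inequality [1,3] and the instrumental inequality [16].

We would like to know when nothing is lost. Let $G$ be a causal graph over the variables $V$, and let $M \subseteq V$ be the (possibly empty) set of variables that every study records. We consider two questions:

1. For which $G$ do the independencies account for all of the equality constraints on every subset that contains $M$?
2. For which $G$ do they account for all of the constraints, inequalities included, on every such subset?

If a candidate structure has the second property, then no single dataset that satisfies its independencies can refute it in any other way.

There is little reason to expect simple answers, since there are exponentially many subsets and the inequalities for even one of them can be very complicated. Nevertheless, Section 3 answers question 1 with one forbidden configuration, and Section 4 answers question 2 with two. Section 5 shows that the second criterion can be checked in polynomial time, while the first is coNP-complete to check. Thus, when all subsets are considered together, the inequalities are the easier case.

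Earlier work treats one subset at a time. Tian and Pearl [21] gave a procedure for finding its equality constraints, and Evans [7] proved that the procedure finds all of them. Bhattacharya, Nabi, and Shpitser [2] gave a sufficient condition for those equalities to be independencies. Henson, Lal, and Pusey [13] gave a sufficient condition for the absence of inequalities, and Khanna et al. [14] investigated its necessity by computer for small numbers of observed variables. Work on collapsibility (e.g., [12]) asks when a subset is described by its induced subgraph.

The closest result is due to Evans [8], who showed that a subset is free of nontrivial inequalities exactly when its distributions are those of some Bayesian network. He also derived inequalities whenever the subset's equality constraints differ from those of every network. That work does not say which graphs avoid inequalities when the equalities look ordinary. To our knowledge, neither of our two questions has been asked before.

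Throughout, variables are discrete, and we place no bound on the number of values of a hidden variable.

## 2 Bayes Nets with Hidden Variables

### 2.1 Terminology

Let $G$ be a directed acyclic graph over $V$. We write $pa$, $ch$, and $An$ for the parents, children, and ancestors of a variable or set. Each variable counts as its own ancestor. A *path* has distinct vertices and may follow edges in either direction. An interior vertex is a *collider* if both of its path edges point into it, and a *non-collider* otherwise. The two ends are neither.

A path is *open* given $Z$ if no non-collider is in $Z$ and every collider is in $An(Z)$. Two sets are *d-separated* by $Z$ if no path between them is open given $Z$.

A distribution is *Markov* to $G$ if it factors as $\prod_x P(x \mid pa(x))$. Let $S \subseteq V$ be the set of observed variables, and call the others *hidden*. Each $x \in S$ has a fixed number $m_x \geq 2$ of values; none of our results depends on these numbers. We compare two sets of distributions over $S$:

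- $\mathcal{M}(G,S)$ consists of the margins of distributions that are Markov to $G$, where the hidden variables may have any finite ranges. (Infinite ranges would add nothing [6,19].)
- $\mathcal{I}(G,S)$ consists of the distributions in which every d-separation of $G$ among subsets of $S$ is a conditional independence.

The independencies that hold throughout $\mathcal{M}(G,S)$ are exactly these d-separations [15]. In particular, $\mathcal{M}(G,S) \subseteq \mathcal{I}(G,S)$. We write $\mathcal{M}(G)$ when nothing is hidden.

### 2.2 Counting Equality Constraints

The *latent projection* $G_S$ is a graph over $S$. It contains $x \to y$ if $G$ has a directed path from $x$ to $y$ with hidden interior. It contains $x \leftrightarrow y$ if $G$ has a collider-free path with hidden interior that points into both $x$ and $y$.

Say that $B \subseteq S$ *spans* a nonempty set $A \subseteq S$ if $B$ is connected by bidirected edges, and each member of $A$ either is in $B$ or has a $G_S$-child in $B$. Call $A$ *ordinary* if it is spanned by some $B \subseteq An(A)$. Call $A$ *nested* if it is spanned by some $B$ in which every member outside $A$ has a $G_S$-child in $B$. Every nested set is ordinary, since following children within $B$ must lead to $A$.

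We rely on the following published results.

**Dimension Formulas.** Let $w(A) = \prod_{x \in A}(m_x - 1)$.

1. The strictly positive members of $\mathcal{I}(G,S)$ form a manifold whose dimension is the sum of $w(A)$ over the ordinary sets [9].
2. The dimension of $\mathcal{M}(G,S)$ is the sum of $w(A)$ over the nested sets [7,10].

In those papers, these sets appear as unions of a "head" (respectively, a "recursive head") with part of its "tail." For the equivalence with our description of nested sets, see [7, Proposition 3.6 and Lemma 3.7].

We say that $S$ *has a Verma constraint* if the second dimension is smaller than the first. This happens exactly when some ordinary set is not nested.

Since $S$ will vary, we restate these notions in $G$ itself. Call an edge *concealed* if it points out of a hidden variable. A *cover* of $A$ is a set $C \subseteq An(A)$ that is connected by concealed edges and satisfies $A \subseteq C \cup pa(C)$. A cover is *tight* if every member outside $A$ has a child in $C$.

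**Lemma 1.** *A nonempty set $A \subseteq S$ is ordinary iff it has a cover, and nested iff it has a tight cover.*

*Proof.* Suppose $B \subseteq An(A)$ spans $A$. Add to $B$ every hidden variable that has a directed path to $B$ with hidden interior. The result contains the paths underlying the edges of $G_S$ within $B$, and the interiors of those underlying directed edges into $B$. Hence it is a cover, and it is tight if $B$ witnesses that $A$ is nested.

Conversely, let $C$ be a cover. If it is not tight, enlarge it to a whole connected component of $An(A)$ under concealed edges. In either case, every hidden member now has a child in $C$. For each $x \in C$, follow children within $C$ until reaching an observed variable $o(x)$, taking $o(x)=x$ if $x$ is observed.

If $u \to x$ is a concealed edge in $C$, then $o(u)$ and $o(x)$ are equal or joined by a bidirected edge. Also, every observed parent of $x$ is a $G_S$-parent of $o(x)$. So $C \cap S$ spans $A$, and it witnesses that $A$ is nested if $C$ is tight. Q.E.D.

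We will use one observation repeatedly. A *sink* of $An(A)$ is a member with no child in $An(A)$. Every sink belongs to $A$, and it belongs to every cover $C$, since it cannot be in $pa(C)$.

Our two questions can now be stated exactly:

1. When does no $S \supseteq M$ have a Verma constraint? (Section 3)
2. When is $\mathcal{M}(G,S) = \mathcal{I}(G,S)$ for every $S \supseteq M$? (Section 4)

## 3 Equality Constraints

### 3.1 Verma Paths

Consider a path of the form

$$a \to b \leftarrow q \;\cdots\; c.$$

Call the part from $q$ to $c$ its *body*. The edges of the body may have any directions. Let $N$ be the set of non-colliders on the path, so that $q \in N$. We call the path a *Verma path* if:

- (V1) $b$ is an ancestor of $c$;
- (V2) $a \notin ch(N)$; and
- (V3) no directed path from $a$ to a variable on the body has its interior contained in $ch(N)$.

In (V3) the interior may be empty, so $a$ has no child on the body. In the example of Section 1, $Training \to Skill \leftarrow Aptitude \to Income$ is a Verma path. Condition (V3) holds there because *Job* is not a child of *Aptitude*.

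**Theorem 1.** *No set $S \supseteq M$ has a Verma constraint iff every Verma path has a non-collider in $M$.*

*Proof.* First suppose that some Verma path has $N \cap M = \emptyset$. If its last edge points out of $c$, then the preceding variable is also a descendant of $b$, and it is not $q$, by acyclicity. Dropping $c$ then leaves a Verma path with no new non-colliders. So we may assume that the last edge points into $c$.

Let $S = V \setminus N$, and let $A$ consist of $a$, $c$, and the colliders on the body. Every edge of the path after the first is concealed. Every non-collider is an ancestor of $b$, of $c$, or of a collider on the body, and $b \in An(c)$. Hence the body together with $b$ is a cover of $A$, and $A$ is ordinary.

Suppose that $A$ had a tight cover $C$. Take a sink of $An(A)$. It belongs to $C$ and is not $a$, so it lies in $ch(N)$. Since $C$ is connected by concealed edges, $C \subseteq N \cup ch(N)$. Thus $a \notin C$ by (V2), and so $a$ has a child in $C$. By tightness, we can continue from that child along a directed path within $C$ until we reach $A \setminus \{a\}$, which lies on the body. Stop at the first variable on the body. Since $N$ lies on the body, the interior of this directed path is in $ch(N)$, contrary to (V3). Therefore $A$ is not nested, and $S$ has a Verma constraint.

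Conversely, suppose that for some $S \supseteq M$, a set $A$ is ordinary but not nested. We construct a Verma path whose non-colliders are all hidden. In this part of the proof, "component" always refers to connection by concealed edges.

By Lemma 1, some component $C_0$ of $An(A)$ is a cover. We prune it in the manner of [21]: repeatedly delete a member outside $A$ that has no child in the current set, provided that what remains is still a cover. Let $C$ be the final cover. It is not tight, so it has a member $b \notin A$ with no child in $C$, and $C' = C \setminus \{b\}$ is not a cover. By construction,

$$\text{no member of } C_0 \setminus C' \text{ has a child in } C. \tag{1}$$

Let $c$ be a sink of $An(A)$ that is a descendant of $b$. Then $c \in C'$. Let $C_1$ be the component of $C'$ containing $c$. Since $C$ is connected and $b$ has no child in $C$, every component of $C'$ contains a hidden parent of $b$. Let $q$ be such a parent in $C_1$.

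We claim that $b$ has a parent $a \notin C_1$ with no child in $C_1$ and no hidden parent in $C_1$. There are two ways in which $C'$ can fail to be a cover.

- If $C'$ is disconnected, let $a$ be a hidden parent of $b$ in another component. An edge of either excluded kind would be concealed, and would join the two components.
- If $C'$ is connected, then $C' = C_1$, and some $a \in A$ lies outside $C' \cup pa(C')$. Since $C$ is a cover, $a$ is a parent of $b$. If $a$ had a hidden parent in $C_1$, it would belong to $C_0 \setminus C'$, contrary to (1).

Now join $q$ to $c$ by a path of concealed edges within $C_1$, and put $a \to b \leftarrow q$ in front. Each non-collider has a concealed edge pointing out of it, so $N$ consists of hidden members of $C_1$. Conditions (V1) and (V2) hold by the choices of $c$ and $a$.

For (V3), suppose that a directed path from $a$ to the body has its interior in $ch(N)$. Its interior variables lie in $An(A)$ and have hidden parents in $C_1$, so they lie in $C_0$. Working backward from the end of the path, (1) shows that each of them lies in $C'$. Having a hidden parent in $C_1$, each then lies in $C_1$. So $a$ has a child in $C_1$, a contradiction. Q.E.D.

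### 3.2 A Toy Example

Suppose the graph consists of

$$a \to b \leftarrow u \to w \leftarrow v \to c \qquad\text{and}\qquad b \to m \to c.$$

The first of these paths is the only Verma path, and it has $N = \{u,v\}$. Hence the dataset that omits just $u$ and $v$ has a Verma constraint, while no dataset that records either of them has one. This shows why the body must be allowed to contain colliders. If we add the edge $v \to m$, then $a \to b \to m \to c$ violates (V3), and no dataset has a Verma constraint.

The theorem also settles whole families of graphs. In any Verma path, $a$ and $q$ are non-adjacent, by (V2) and (V3). Moreover, $c$ is a descendant of $b$ but not a child of $b$, by (V1) and (V3). So no subset has a Verma constraint if $G$ is transitively closed, or if $G$ has no directed path with three edges. The same holds if $G$ is a polytree, since $b$ and $c$ are joined by two different paths.

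## 4 Constraints of Every Kind

### 4.1 Bell and Instrumental Treks

By a *trek* between $b$ and $c$, we will mean a collider-free path that points into both ends. We write it as $b \leftarrow T \to c$, where $T$ is its (nonempty) interior. A parent of one end is *private* if it is not in $T$, is not adjacent to any member of $T$, and is not a parent of the other end.

**Bell Trek.** A trek on which both ends have private parents.

**Instrumental Trek.** A trek on which one end has a private parent and is an ancestor of the other end.

The smallest examples are the graph of Bell's theorem, $a \to b \leftarrow t \to c \leftarrow d$, and the instrumental graph, $a \to b \leftarrow t \to c$ with $b \to c$.

**Theorem 2.** *The following are equivalent:*

1. *$\mathcal{M}(G,S) = \mathcal{I}(G,S)$ for every $S \supseteq M$.*
2. *For every $S \supseteq M$, there is a directed acyclic graph $D$ over $S$ with $\mathcal{M}(G,S) = \mathcal{M}(D)$.*
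3. *Every Bell trek and every instrumental trek has an interior variable in $M$.*

Taking $M = \emptyset$, the graphs with neither kind of trek give the largest class of Bayes net models that is closed under marginalization.

To prove the theorem, we hide variables one at a time. Let $v$ be a variable with set of children $K$. For $c \in K$, let $E(c)$ be the set of parents of $c$ that are neither $v$ nor adjacent to $v$. A listing $c_1,\ldots,c_r$ of $K$ is *increasing* if $E(c_1) \subseteq \cdots \subseteq E(c_r)$ and no $c_j$ is an ancestor of an earlier $c_i$. Given such a listing, form $G'$ by deleting $v$ and giving each $c_j$ the parents

$$pa'(c_j) = pa(v) \cup E(c_j) \cup \{c_1,\ldots,c_{j-1}\}. \tag{2}$$

All other variables keep their parents. Every edge of $G$ that does not touch $v$ survives in $G'$.

The next lemma combines two familiar devices: node removal by arc reversal [20], and the use of a hidden variable to carry its children's response functions [6,13].

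**Lemma 2.** *Given an increasing listing, $G'$ is acyclic and $\mathcal{M}(G, V \setminus \{v\}) = \mathcal{M}(G')$.*

*Proof.* Adding all edges $c_i \to c_j$ with $i<j$ to $G$ creates no cycle, since indices increase along every directed path. Each edge of $G'$ corresponds to a directed path in this enlarged graph, so $G'$ is acyclic.

Given a distribution Markov to $G$, define

$$\kappa_j = \sum_v P(v \mid pa(v)) \prod_{i \leq j} P(c_i \mid pa(c_i)).$$

Then $\kappa_0 = 1$, the function $\kappa_j$ depends only on $c_j$ and $pa'(c_j)$, and $\sum_{c_j}\kappa_j = \kappa_{j-1}$. So $\kappa_j/\kappa_{j-1}$ is a conditional distribution for $c_j$ given $pa'(c_j)$, chosen arbitrarily where the denominator vanishes. The product of these conditionals is $\kappa_r$. The margin is $\kappa_r$ times the unchanged factors of the variables outside $K \cup \{v\}$, so it is Markov to $G'$.

Conversely, take a distribution Markov to $G'$. We can generate it by setting each variable equal to a random function of its parents, with the functions chosen independently. Let $f_j$ be the function for $c_j$. In $G$, let $v$ record the values of its parents together with $f_1,\ldots,f_r$. This requires only a finite range. Since $c_j$ sees both $v$ and $E(c_j)$, and $E(c_j)$ contains every earlier $E(c_i)$, it can compute in turn the values that $f_1,\ldots,f_j$ assign to $c_1,\ldots,c_j$. Let it take the last of these. All the equations of $G'$ then hold, so the margin is the given distribution. Q.E.D.

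The main step is to show that hiding a variable in this way creates no new obstruction. Call a set $U$ *clear* if it does not contain the interior of any Bell or instrumental trek.

**Lemma 3.** *Suppose $U$ is clear in $G$, and $v \in U$ has no child in $U$. Then the children of $v$ have an increasing listing, and $U \setminus \{v\}$ is clear in $G'$.*

*Proof.* For distinct $b,c \in K$, the private parents of $b$ on the trek $b \leftarrow v \to c$ are the members of $E(b) \setminus E(c)$. This trek is not Bell, so one of $E(b)$ and $E(c)$ contains the other. It is not instrumental, so $E(b) \subseteq E(c)$ whenever $b \in An(c)$. Sorting $K$ by the size of $E$, and breaking ties by a topological order of $G$, gives an increasing listing.

We next record two facts about ancestry:

- (A1) If $c_i$ is an ancestor of $y$ in $G'$, then some $c_j$ with $j \geq i$ is an ancestor of $y$ in $G$.
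- (A2) If $x \notin K$ is an ancestor of $y$ in $G'$, then it is an ancestor of $y$ in $G$.

For (A1), take the last member of $K$ on the directed path. For (A2), there is nothing to prove unless the path meets $K$. If it does, let $c_i$ and $c_j$ be the first and last members of $K$ on it. The variable before $c_i$ lies in $pa(v) \cup E(c_i)$, and so is an ancestor of $c_j$ in $G$.

Now suppose that $G'$ has a Bell or instrumental trek with interior $T \subseteq U \setminus \{v\}$. Note that $T$ is disjoint from $K$. We will find such a trek in $G$ with interior in $U$, which is a contradiction.

If neither end is in $K$, the same trek works in $G$, using (A2). The two ends cannot both be in $K$. By (2), the earlier end would have no private parent, and the later end would not be an ancestor of the earlier one. So let the ends be $y \notin K$ and $c_i$, and let $t$ be the neighbor of $c_i$ on the trek.

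*Case 1: no member of $T$ is a parent of $v$.* Then $t \in E(c_i)$. Hence for every $j \geq i$, the graph $G$ has the trek $y \leftarrow T \to c_j$, and $v$ is a private parent of $c_j$ on it. If $y$ has a private parent in $G'$, that parent remains private in $G$ for $j=i$, and we have a Bell trek. Otherwise $c_i$ is an ancestor of $y$ in $G'$, and choosing $j$ by (A1) gives an instrumental trek.

*Case 2: some member of $T$ is a parent of $v$.* That member is a parent of $c_i$ in $G'$, so we may shorten the trek and take it to be $t$. Shortening keeps private parents private. Every member of $K$ is now adjacent to $t$ in $G'$, so no private parent lies in $K$. In $G$ we have the treks

$$\alpha:\ y \leftarrow T \to v \qquad\text{and}\qquad \beta_j:\ y \leftarrow T \to v \to c_j \quad (j \geq i),$$

whose interiors lie in $U$.

A private parent of $y$ in $G'$ lies outside $K \cup pa'(c_i)$, so it is private on both $\alpha$ and $\beta_i$. A private parent of $c_i$ in $G'$ lies in either $pa(v)$ or $E(c_i)$. In the first case it is a private parent of $v$ on $\alpha$. In the second it is a private parent of $c_j$ on every $\beta_j$.

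Therefore, if the trek in $G'$ is Bell, so is $\alpha$ or $\beta_i$. If it is instrumental with $y$ as the ancestor, then $\beta_i$ is instrumental by (A2). If it is instrumental with $c_i$ as the ancestor, choose $j$ by (A1). Both $v$ and $c_j$ are then ancestors of $y$ in $G$, so $\alpha$ or $\beta_j$ is instrumental. Q.E.D.

*Proof of Theorem 2.* Assume statement 3, and let $S \supseteq M$. Then $V \setminus S$ is clear. If it is nonempty, it has a member with no hidden child. Lemmas 2 and 3 remove that member, leaving the set of margins on $S$ unchanged and the remaining hidden set clear. Induction gives statement 2.

Assume statement 2. The independencies that define $\mathcal{M}(D)$ hold throughout $\mathcal{M}(G,S)$, so they are d-separations of $G$. Hence $\mathcal{I}(G,S) \subseteq \mathcal{M}(D) = \mathcal{M}(G,S)$, which gives statement 1.

Finally, suppose that statement 3 fails for a trek $b \leftarrow T \to c$, and let $S = V \setminus T$. We exhibit a distribution in $\mathcal{I}(G,S) \setminus \mathcal{M}(G,S)$. As in [5], we hold most variables constant. Constants can be struck from any independence statement. So if a distribution is Markov to $G$ and we delete some constant variables, the rest are Markov to the induced subgraph.

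Suppose the trek is instrumental, with $b \in An(c)$ and with $a$ a private parent of $b$. Let $a = c$ be a fair bit, and let the rest of $S$ be constant. No set $Z \subseteq S \setminus \{a,c\}$ d-separates $a$ from $c$. If $b \in An(Z)$, then $a \to b \leftarrow T \to c$ is open, and otherwise a directed path $a \to b \to \cdots \to c$ is open. Hence this distribution is in $\mathcal{I}(G,S)$. It is not in $\mathcal{M}(G,S)$, since $a$ is isolated in the subgraph induced on $T \cup \{a,c\}$.

Otherwise the trek is Bell, with private parents $a$ of $b$ and $d$ of $c$, and neither end is an ancestor of the other. We use the distribution of Popescu and Rohrlich [17]. Let $a$, $b$, and $d$ be independent fair bits, let $c = b + ad \pmod 2$, and let the rest of $S$ be constant.

Suppose $X$ and $Y$ are d-separated by $Z$, all within $S$, and both meet $\{a,b,c,d\}$. If $X \cup Y \cup Z$ contained both $b$ and $c$, then a closest pair from $X$ and $Y$ on $a \to b \leftarrow T \to c \leftarrow d$ would be joined by an open path. So one of $b$ and $c$ is absent. The other three bits are mutually independent, and hence the distribution is in $\mathcal{I}(G,S)$.

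In the subgraph induced on $T \cup \{a,b,c,d\}$, neither $b$ nor $c$ has a child, since neither is an ancestor of the other. Also, $a$ and $d$ are not adjacent to $T$. A distribution Markov to this subgraph therefore has $b = f(a)$ and $c = g(d)$, for a pair of random functions $(f,g)$ independent of $(a,d)$. But the four equations $f(a) + g(d) = ad \pmod 2$ cannot all hold, since their sum is $0=1$ [3]. So the distribution is not in $\mathcal{M}(G,S)$. Q.E.D.

### 4.2 Conflicting Patterns

Danks's SLPR algorithm [4] includes a rule for two patterns that orient an edge differently. One might hope that this rule is unnecessary when every subset is described exactly by a Bayes net. Theorem 2 shows that conflicts of every shape can still occur.

Take any directed graph without loops on "target" variables $b_1,\ldots,b_k$, with cycles allowed. For each of its edges $e = (i \to j)$, introduce variables $p_e$ and $a_e$ with

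$$b_i \leftarrow p_e \to b_j \leftarrow a_e.$$

Join all pairs of $p$'s acyclically, and add $p_f \to a_e$ whenever $f \neq e$. Let $G$ consist of these edges only.

An end of a trek that has a private parent has two non-adjacent parents, so it must be a target. Targets have no children, so there is no instrumental trek. The source of a trek between two targets has two children, and so is some $p_e$. Then $a_e$ is the only possible private parent, so there is no Bell trek. Thus every subset of $V$ is described exactly by a Bayes net.

Now hide $p_e$ alone. In (2), $E(b_j) = \{a_e\}$ and every other $E$ is empty. The resulting graph contains $b_i \to b_j \leftarrow a_e$, with $b_i$ and $a_e$ non-adjacent. Its pattern therefore contains $b_i \to b_j$, and no other edge between targets. Taken together, these datasets display exactly the directed graph with which we began.

## 5 Checking a Network

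### 5.1 Trek Screening Algorithm

A graph can have exponentially many treks, but we need not list them. Once the ends and the private parents are fixed, each interior variable is either permitted or forbidden independently of the others.

**Trek Screening Algorithm**

Inputs: (i) a directed acyclic graph $G$; and (ii) a set $M$ of shared variables.

Output: whether $\mathcal{M}(G,S) = \mathcal{I}(G,S)$ for every $S \supseteq M$.

1. List all triples $(b,c,X)$ with $b \neq c$ of the following two kinds:
   - $X = \{a\}$, where $a \in pa(b) \setminus pa(c)$ and $b \in An(c)$;
   - $X = \{a,d\}$, where $a \in pa(b) \setminus pa(c)$ and $d \in pa(c) \setminus pa(b)$.
2. For each triple, let $R$ be what remains of $V$ after removing $M$, $b$, $c$, $X$, and all variables adjacent to a member of $X$.
3. If, for some triple, a member of $R$ has directed paths to both $b$ and $c$ with interiors in $R$, answer "no." Otherwise answer "yes."

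Two such paths, taken from their last common variable, form a trek whose interior avoids $M$ and on which the members of $X$ are private. Conversely, every Bell or instrumental trek whose interior avoids $M$ is detected in this way. So the algorithm is correct by Theorem 2.

When the answer is "no," omitting the interior of the trek gives a dataset with a further constraint. When it is "yes," repeated use of (2) gives the Bayes net for any $S \supseteq M$. Markov equivalent graphs have the same distributions, so $G$ may be any member of the pattern for $V$.

### 5.2 Complexity Analysis

Suppose $G$ has $n$ variables and $e$ edges. There are at most $e(n+e)$ triples, and each requires two backward searches, one from $b$ and one from $c$. The total time is $O((n+e)^3)$.

Verma paths behave differently, because (V3) can forbid a pair of variables on the body while permitting each one separately. The reduction below uses the idea behind the hardness of finding paths that avoid forbidden pairs [11].

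**Theorem 3.** *It is NP-complete to decide whether some subset of the variables of $G$ has a Verma constraint, even if no variable has more than four parents.*

*Proof.* By Theorem 1, the problem is to decide whether $G$ has a Verma path. Conditions (V1)–(V3) can be checked for a given path in polynomial time, so the problem is in NP.

Take a 3-CNF formula with Boolean variables $x_1,\ldots,x_n$ and $k$ clauses. Build $G$ from the following edges:

- $a \to b \leftarrow q$, $\;b \to m \to c$, and $a \to m$;
- $q \to h_0$, $\;s_0 \to h_n$, and $s_k \to c$;
- $h_{i-1} \leftarrow t_\ell \to h_i$, for both literals $\ell$ of each $x_i$;
- $s_{j-1} \to w_{j\ell} \leftarrow s_j$, for each literal $\ell$ of each clause $j$; and
- $a \to y_{j\ell} \leftarrow t_{\neg\ell}$ and $y_{j\ell} \to w_{j\ell}$, for the same pairs $(j,\ell)$.

This graph is acyclic, and each variable has at most four parents.

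As noted in Section 3.2, the second variable of a Verma path has two parents, and the last variable is a proper descendant of it that is not its child. In this graph, the second variable must therefore be $b$ and the last must be $c$. The path cannot begin $q \to b \leftarrow a$, since $q \to b \to m \to c$ would then violate (V3). So it begins $a \to b \leftarrow q$.

By (V3), the body avoids the children of $a$, which include $m$ and all the $y$'s. It must therefore run through $q,h_0,\ldots,h_n,s_0,\ldots,s_k,c$. Along the way it chooses one $t_\ell$ for each Boolean variable and one $w_{j\ell}$ for each clause. Read the chosen $t$'s as a truth assignment.

For any such path, $N$ consists of $q$, the chosen $t$'s, and the $s$'s. Conditions (V1) and (V2) hold. Since $m \notin ch(N)$, the only possible violations of (V3) are paths $a \to y_{j\ell} \to w_{j\ell}$ for which both $t_{\neg\ell}$ and $w_{j\ell}$ were chosen. So (V3) holds exactly when the literal chosen from every clause is true. A Verma path exists iff the formula is satisfiable. Q.E.D.

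## 6 Conclusion

Integrating overlapping datasets through their independencies can discard testable information, and we have determined the structures for which individual datasets carry no such information. Additional equalities occur exactly when there is a Verma path with no shared non-collider. Additional constraints of any kind occur exactly when there is a Bell or instrumental trek with no shared interior variable. Although hidden variables generate a great variety of inequalities, a network that has any of them contains one of these two classical configurations.

The results also bear on study design. If all studies record a set of variables that meets the interior of every such trek, then every resulting dataset is described exactly by a Bayes net, whatever else it includes.

Several questions remain. Linear models, and models with bounded hidden ranges, have rank constraints that our criteria do not address. We have also considered the constraints on each dataset separately, and there can be further constraints that link two datasets. Finally, our reduction uses one variable with many children, so it leaves open whether Verma paths can be found efficiently in graphs of bounded degree.
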